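# The Price of Reasoning Shortcut Awareness in Independent Probabilistic Facts

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurosymbolic (NeSy) predictors with independent concepts can rarely express uncertainty over reasoning shortcuts (van Krieken et al., 2025a). The standard reply is that independence costs no expressivity once the program is augmented with more probabilistic facts. We determine how many facts this takes. Let $N$ be the size of the largest confusion set. Representing every mixture of reasoning shortcuts exactly takes at least $N-1$ facts. For any fixed error, we prove that the optimal number is $\Theta(N/\log\log N)$, up to an additive term no larger than the number of concepts. We also find the optimal dependence on the error. The lower bound rests on a sharp precision theorem: in any program with $N$ outcomes, however many facts it has, all probabilities can be rounded to one universal set of $\Theta(\varepsilon^{-1}\log N)$ values at total variation cost $\varepsilon$.

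## 1 Introduction

A probabilistic NeSy predictor consists of a neural network, which assigns probabilities to concepts, and a program, which derives a label from them (Manhaeve et al., 2018). Label supervision often leaves the concepts undetermined, so the network can learn a *reasoning shortcut* (RS): a wrong reading of the concepts that still yields the right labels (Marconato et al., 2023). An *RS-aware* predictor spreads its belief over such readings (Marconato et al., 2024).

Van Krieken et al. (2025a) formalised this idea. A model class is *weakly* RS-aware if it expresses some mixture involving all the readings, and *completely* RS-aware if it expresses every mixture. They proved that independent concepts achieve either only in degenerate cases. Yet independent choices followed by deterministic rules can express any distribution (Poole and Wood, 2022), a point made in defence of independence by Faronius and Zuidberg Dos Martires (2025) and Marra et al. (2026). Van Krieken et al. (2025a) reconcile the two views by observing that the second requires changing the program and adding probabilistic facts. We ask *how many*.

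**Example 1.** In XOR MNIST, the label is $c_1\oplus c_2$, and flipping both digits is an RS. Independent digits cannot be aware of it. Now take independent facts $z_1,z_2$ with the rules $c_1=z_1$ and $c_2=z_1\oplus z_2$. The network can set $z_2$ to the label and use $z_1$ to weigh the two readings freely, so two facts give complete awareness. For the parity of $k$ digits, the same trick gives the uniform mixture with $k$ facts. But can any small program express all mixtures, even roughly?

Counting dimensions settles only the case of zero error. Each fact carries a real number, and a clever program might pack many approximate weights into it. However, the program never sees that number, only one random truth value. We show that such packing is possible, and that it saves exactly a doubly logarithmic factor.

**Contributions.** We **C1)** determine the number of facts needed for approximate complete RS-awareness, up to absolute constants and an additive $k$, for every set of RSs and every error up to $1/2$ (Section 3). We **C2)** find the optimal precision of probabilistic facts, which gives the lower bound (Section 4.1). We **C3)** construct explicit programs that attain this bound (Section 4.2).

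## 2 Background: RS-awareness and probabilistic facts

**Reasoning shortcuts.** We use the setup of van Krieken et al. (2025a). Concepts lie in $\mathcal C=\{0,1\}^k$, and the program is $\beta:\mathcal C\to\mathcal Y$. Each input $x$ determines a ground-truth world $c^*=f^{-1}(x)$ with label $\beta(c^*)$. We consider only inputs and ground-truth worlds in the support of the data.

A *concept remapping* is a map $\alpha:\mathcal C\to\mathcal C$ with $\beta(\alpha(c^*))=\beta(c^*)$ for every $c^*$. Given remappings $\mathcal A=\{\alpha_1,\dots,\alpha_m\}$ and a probability vector $\pi$, the *RS mixture* is
$$p_{\mathcal A,\pi}(c\mid x)=\sum_{i=1}^m\pi_i\,\mathbb 1[\alpha_i(f^{-1}(x))=c].$$
Weak awareness asks for one such mixture with all $\pi_i>0$, and complete awareness asks for all of them. The *confusion set* of $c^*$ is $\mathcal V_{c^*}=\{\alpha(c^*):\alpha\in\mathcal A\}$. Throughout,
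$$N=\max_{c^*}|\mathcal V_{c^*}|\ge2 .$$

**Probabilistic facts.** For a map $g$ on $\{0,1\}^n$ and $\mu\in[0,1]^n$, let $g_\mu$ be the law of $g(Z)$, where the facts $Z_i\sim\mathrm{Bernoulli}(\mu_i)$ are independent. We write TV for total variation distance, $\log$ for $\log_2$, and $[N]=\{1,\dots,N\}$.

An *$r$-way selector* has $r-1$ facts. It returns the index of the first true fact, or $r$ if there is none. It expresses every distribution on $[r]$, and is the usual translation of an annotated disjunction (De Raedt and Kimmig, 2015).

**What is known.** Methods for RS-awareness include ensembles (Marconato et al., 2024), diffusion (van Krieken et al., 2025b) and collections of Bayesian networks (Zombori et al., 2026). The closest size bounds concern particular architectures. For instance, expressing all distributions on $k$ bits takes $2^{k-1}$ independent mixture components (Montúfar, 2013), and parameter counting gives lower bounds at vanishing error (Montúfar, 2018).

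For arbitrary programs at fixed error, we know of no bounds beyond the routine ones. A selector uses $N-1$ facts. Rounding probabilities to multiples of $\varepsilon/n$ and counting shows that $\Omega(N/\log N)$ are needed. Neither bound is tight.

## 3 How many facts does awareness need?

We allow any rules at all between the facts and the concepts.

**Definition 2.** An *augmentation with $n$ facts* is a map $\gamma:\{0,1\}^n\to\mathcal C$. Its model class consists of the distributions $p(c\mid x)=\gamma_{\mu(x)}(c)$, where $\mu$ is any function from inputs to $[0,1]^n$.

Taking $n=k$ and $\gamma$ the identity gives the universal conditionally independent class of van Krieken et al. (2025a).

**Definition 3.** An augmentation is *$\varepsilon$-completely RS-aware* over $\mathcal A$ if for every $\pi$ there is a function $\mu$ with
$$\mathrm{TV}\big(\gamma_{\mu(x)},\,p_{\mathcal A,\pi}(\cdot\mid x)\big)\le\varepsilon\quad\text{for all }x.$$
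Let $n_\varepsilon(\mathcal A)$ be the least number of facts in such an augmentation.

The program is fixed first, and only the network adapts to $\pi$. We begin with two baselines that follow from standard tools. Appendix A contains all proofs.

**Proposition 4.** For every $\mathcal A$, some augmentation with $3k$ facts is weakly RS-aware.

**Proposition 5.** We have $N-1\le n_0(\mathcal A)\le N-1+k$. The lower bound also holds for every $\varepsilon<1/2$ if $\mu(x)$ is required to depend continuously on $\pi$.

Our main result has no continuity requirement.

**Theorem 6.** There are absolute constants $\kappa_1,\kappa_2>0$ such that, for every $\mathcal A$ and every $0<\varepsilon\le1/2$,
$$\kappa_1\Phi\le n_\varepsilon(\mathcal A)\le\kappa_2\Phi+k,\qquad\text{where}\quad \Phi=\frac{N\log(1/\varepsilon)}{\log(1/\varepsilon)+\log\log N}.$$
The models in the upper bound predict the correct label with probability one, and satisfy $p(c\mid x)\ge(1-\varepsilon)\,p_{\mathcal A,\pi}(c\mid x)$ for all $c$ and $x$.

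The last inequality also bounds the KL divergence from the mixture to the model by $-\ln(1-\varepsilon)$. With fewer facts, approximation fails entirely.

**Corollary 7.** Let $N\to\infty$. For any sequence of augmentations with $o(N/\log\log N)$ facts, there are RS mixtures and inputs on which every model in the class has TV error $1-o(1)$.

**Example 8.** Consider the parity of $k$ digits, with a separate classifier for each position. Let $\mathcal A$ consist of the maps that flip a fixed set of positions of even size. Then $N=2^{k-1}$. Weak awareness is possible with $k$ facts, while complete awareness at any fixed error $0<\varepsilon<1$ takes $\Theta(2^k/\log k)$.

## 4 A probabilistic fact is worth $\Theta(\log\log N)$ bits

Describing a distribution on $N$ outcomes to error $\varepsilon$ takes $\Theta(N\log(1/\varepsilon))$ bits. This is the numerator of $\Phi$. The denominator is the number of bits that one fact can contribute.

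### 4.1 No program can use more

Let $\Gamma\subset[0,1]$ be a finite set containing $0$ and $1$. The *random rounding* of $\mu$ to $\Gamma$ is the vector $R$ with independent coordinates, where $R_i$ is one of the two points of $\Gamma$ around $\mu_i$ and $\mathbb ER_i=\mu_i$. If $\mu_i\in\Gamma$, then $R_i=\mu_i$.

**Theorem 9.** Let $N\ge2$ and $0<\varepsilon\le1$.

(a) There is a set $\Gamma$ with $|\Gamma|\le32\,\varepsilon^{-1}\ln N$ such that, for every $n$, every $g:\{0,1\}^n\to[N]$ and every $\mu$, the random rounding satisfies $\mathbb E\,\mathrm{TV}(g_R,g_\mu)\le\varepsilon$.

(b) Let $N\ge4$ and $\varepsilon\le1/80$. If a set $\Gamma$ contains, for all such $n,g,\mu$, the coordinates of some $\nu$ with $\mathrm{TV}(g_\nu,g_\mu)\le\varepsilon$, then $|\Gamma|\ge\varepsilon^{-1}\ln N/320$.

So the optimal number format for probabilistic facts has $\log\log N+\log(1/\varepsilon)+O(1)$ bits, whatever the size of the program.

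Rounding bounds independent of $n$ have appeared in game theory. Daskalakis and Papadimitriou (2008) treat sums of independent variables. Babichenko et al. (2017, Lemma 1) treat the expectation of an arbitrary bounded function. Applying their lemma to all $2^N$ events gives a grid of size $O((N+\log(1/\varepsilon))/\varepsilon^2)$. Theorem 9 improves the dependence on $N$ exponentially and is optimal in both parameters.

The reason is that the output reveals at most $\log N$ bits about the facts, and each fact reveals very little about how its probability was rounded. We combine these observations using the tensorisation of strong data processing inequalities (Ahlswede and Gács, 1976; Anantharam et al., 2013).

### 4.2 Can a program use that many?

It can, provided that it reads the stored bits only rarely. The following gadget stores $K\log(2K)$ bits in $5K$ facts. We call it *silent* when it returns $\bot$.

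**Lemma 10.** Let $K\ge1$, $0<\eta<1$ and $a=(\eta/5)^{5K^2}$. There is a map $h:\{0,1\}^{5K}\to([K]\times\mathbb Z_{2K})\cup\{\bot\}$ with the following property. For all messages $u_1,\dots,u_K\in\mathbb Z_{2K}$ and all $\lambda_1,\dots,\lambda_K\ge0$ with $\sum_t\lambda_t\le a$, some $\mu$ satisfies
$$h_\mu(\{t\}\times\mathbb Z_{2K})=\lambda_t\quad\text{and}\quad h_\mu(t,u_t)\ge(1-\eta)\lambda_t\qquad\text{for all }t.$$

We give pairs of facts geometrically decreasing odds. When exactly $2t$ facts are true, they are almost certainly the $2t$ likeliest ones, and this set encodes $u_t$. The gadget is nearly always silent. For $K\approx(\log N)^{1/3}$, however, there are enough gadgets to compensate.

Encoding messages in a growing chain of sets is the idea of write-once memory codes (Rivest and Shamir, 1982). Reading each message at its own threshold is used in flash memory (Sharon and Alrod, 2013). Gains from discontinuous parameter choices are also known for ReLU networks (Yarotsky, 2018). In our setting, the stored values must be read from a single random sample.

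## 5 Expressiveness and program design

**Table 1: Complete awareness stays expensive under approximation.** Bounds in terms of $N$ omit an additive term of at most $k$.

| Requirement | Facts needed | Parity of $k$ digits |
|---|---|---|
| Weak | at most $3k$ | at most $k$ |
| Complete, fixed error | $\Theta(N/\log\log N)$ | $\Theta(2^k/\log k)$ |
| Complete, error $1/\log N$ | $\Theta(N)$ | $\Theta(2^k)$ |
| Complete, exact | $N-1$ | $\Theta(2^k)$ |

The lower bound covers both augmentations suggested by van Krieken et al. (2025a), namely latent mixtures and Bayesian networks. A finite Bayesian network with $n$ free table entries becomes an augmentation with $n$ facts by using one selector per row. Deterministic nodes are free.

The upper bound does not rely on intractable rules. Our program for choosing among $N$ outcomes reads its facts once, in a fixed order, while keeping $O(\log N)$ bits of state. It therefore has an ordered decision diagram of size polynomial in $N$. The saving is asymptotic, and its role is to show that the lower bound is the right one.

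Our bounds count the probabilities that the network hands to the program. They do not bound the size of autoregressive or diffusion networks, which are called again after some concepts have been sampled. They also do not cover models that renormalise by conditioning on a constraint.

## 6 Conclusion

Augmenting the program restores RS-awareness under the independence assumption, at a price that depends on the kind of awareness. Weak awareness needs only linearly many facts. Complete awareness at fixed error needs $\Theta(N/\log\log N)$, which can be exponential in the number of concepts. These results concern expressivity and say nothing about which mixtures training finds. The leading constant in Theorem 6 remains open.

## Appendix A. Proofs

### A.1 Reduction to one confusion set

Let $\Delta$ be the set of distributions on $[N]$. Let $F_\varepsilon(N)$ be the least $n$ for which there is a map $g:\{0,1\}^n\to[N]$ such that every $p\in\Delta$ is within TV distance $\varepsilon$ of some $g_\mu$.

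**Lemma 11.** $F_\varepsilon(N)\le n_\varepsilon(\mathcal A)\le F_\varepsilon(N)+k$.

*Proof.* Fix an input $x$ whose confusion set $\mathcal V$ has size $N$. Choose $N$ remappings with distinct values at $f^{-1}(x)$. Their mixtures give every distribution on $\mathcal V$. Compose an $\varepsilon$-completely RS-aware $\gamma$ with any map $\mathcal C\to\mathcal V$ that fixes $\mathcal V$ pointwise. This does not increase the distance to any distribution on $\mathcal V$, which proves the first inequality.

For the second, fix a surjection $[N]\to\mathcal V_{c^*}$ for each $c^*$. Use $k$ facts with probabilities in $\{0,1\}$ to hold $c^*$, and apply the corresponding surjection to the output of $g$. Every distribution on $\mathcal V_{c^*}$ is the image of some $p\in\Delta$, and taking images does not increase TV distance. ∎

In the second construction the output always lies in $\mathcal V_{c^*}$, so the label is correct. A pointwise bound $g_\mu\ge(1-\varepsilon)p$ also passes to the images.

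*Proof of Proposition 4.* Identify $\alpha_i$ with the vector $e_i=(\mathbb 1[\alpha_i(c^*)=c])_{c^*,c}$. The convex hull $Q$ of these vectors has dimension $d\le2^k(N-1)$, so $d+1\le4^k$. Choose $d+1$ affinely independent $e_i$, and form a list of length $4^k$ from them in which each occurs at least once.

The average of the list lies in the relative interior of $Q$. It is therefore a convex combination of all the $e_i$ with positive weights. To express it, use $k$ facts to hold $c^*$ and $2k$ fair facts to pick a remapping from the list. ∎

*Proof of Proposition 5.* A selector gives $F_0(N)\le N-1$. If $n<N-1$, the image of the polynomial map $\mu\mapsto g_\mu$ has measure zero in $\Delta$. Hence $F_0(N)=N-1$, and Lemma 11 applies.

For the continuous case, restrict $\pi$ to the $N$ remappings in the proof of Lemma 11. The topological Radon theorem states that any continuous map from an $(N-1)$-simplex to $\mathbb R^{N-2}$ identifies two points in disjoint faces (Bajmóczy and Bárány, 1979). If $n\le N-2$, two mixtures at TV distance $1$ therefore share the same $\mu(x)$. This forces $\varepsilon\ge1/2$. ∎

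### A.2 Proof of Theorem 9

**The grid.** Let $M_1=\lceil2/\varepsilon\rceil$ and $M_2=\lceil9\varepsilon^{-1}\ln N\rceil$. Divide $[\sqrt{\ln2},\sqrt{\ln N}]$ into $M_2$ equal steps, of length $\tau\le\varepsilon/(9\sqrt{\ln N})$. Let $\Gamma$ consist of:

- the points $(l/M_1)^2/N$ for $l=0,\dots,M_1$;
- the points $e^{-y^2}$, where $y$ is an endpoint of a step;
- the reflections of all these points about $1/2$.

Then $|\Gamma|\le2(M_1+M_2)+1\le(9+18\ln N)/\varepsilon\le32\varepsilon^{-1}\ln N$.

Facts with $\mu_i\in\{0,1\}$ are constants, so we may assume $\sigma_i^2:=\mu_i(1-\mu_i)>0$ for all $i$. Negating facts if necessary, we may also assume $\mu_i\le1/2$. Define $R'_i=R_i$ if $\mu_i<1/N$, and $R'_i=\mu_i$ otherwise. We bound the errors from $\mu$ to $R'$ and from $R'$ to $R$ separately.

**Step 1: very unlikely facts.** Let $\mu_i<1/N$ lie between neighbouring grid points $b<b'$. Since $\mu_i^2+bb'\ge2\mu_i\sqrt{bb'}$,
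$$\operatorname{Var}R_i=(\mu_i-b)(b'-\mu_i)\le\mu_i\big(\sqrt{b'}-\sqrt b\big)^2=\frac{\mu_i}{M_1^2N}.$$
Hence $\operatorname{Var}(R_i')/\sigma_i^2\le\varepsilon^2/N\le1$ for all $i$.

Expand each indicator in the orthonormal basis of the product measure:
$$\mathbb 1[g(z)=j]=\sum_{S\subseteq[n]}A_{j,S}\prod_{i\in S}\frac{z_i-\mu_i}{\sigma_i},\qquad\sum_SA_{j,S}^2=g_\mu(j).$$
By multilinearity, substituting $R'$ for $z$ on the right of the expansion gives $g_{R'}(j)$. The $R_i'$ are independent with means $\mu_i$, so
$$\mathbb E\big(g_{R'}(j)-g_\mu(j)\big)^2=\sum_{S\ne\emptyset}A_{j,S}^2\prod_{i\in S}\frac{\operatorname{Var}R_i'}{\sigma_i^2}\le\frac{\varepsilon^2}{N}\,g_\mu(j).$$
By Cauchy–Schwarz, $\mathbb E\,\mathrm{TV}(g_{R'},g_\mu)\le\frac12\sum_j\varepsilon\sqrt{g_\mu(j)/N}\le\varepsilon/2$.

**Step 2: one remaining fact.** From now on, condition on $R'$. Given $R$, draw independent $Z_i\sim\mathrm{Bernoulli}(R_i)$ and put $J=g(Z)$. The pairs $(R_i,Z_i)$ are independent. The law of $J$ is $g_{R'}$, and its law given $R$ is $g_R$. We measure information in nats, and claim that
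$$I(R_i;U)\le36\tau^2\,I(Z_i;U)\tag{1}$$
whenever $U$ is independent of $R_i$ given $Z_i$.

This is trivial if $R_i$ is constant. Otherwise $\mu_i=e^{-y^2}$, where $y$ lies in a step $[y_1,y_1+\tau]$. Since $\tau\le y\le\sqrt{\ln N}$,
$$t:=(y_1+\tau)^2-y_1^2\le3\tau y\le1/3.$$
The two values of $R_i$ thus differ by at most $\mu_i(e^t-1)\le6\tau y\mu_i$. Hence $\operatorname{Var}R_i\le9\tau^2y^2\mu_i^2$.

Fix a value of $U$, and let $q=\Pr(Z_i=1\mid U)$. By Bayes' rule, the conditional law of $R_i$ has density
$$q\,\frac{R_i}{\mu_i}+(1-q)\frac{1-R_i}{1-\mu_i}=1+\frac{(q-\mu_i)(R_i-\mu_i)}{\sigma_i^2}$$
with respect to its unconditional law. KL divergence is at most $\chi^2$ divergence, and $\sigma_i^2\ge\mu_i/2$. So the KL divergence between these two laws is at most
$$\frac{(q-\mu_i)^2\operatorname{Var}R_i}{\sigma_i^4}\le36\tau^2y^2(q-\mu_i)^2.\tag{2}$$

The refined Pinsker inequality of Ordentlich and Weinberger (2005) states that, for $\mu_i\le1/2$ and all $q$,
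$$\mathrm{KL}\big(\mathrm{Bernoulli}(q)\,\|\,\mathrm{Bernoulli}(\mu_i)\big)\ge\frac{\ln((1-\mu_i)/\mu_i)}{1-2\mu_i}\,(q-\mu_i)^2,$$
with coefficient $2$ at $\mu_i=1/2$. The coefficient is at least $\ln(1/\mu_i)=y^2$, because $-\ln(1-\mu_i)\le2\mu_i\ln2\le2\mu_i\ln(1/\mu_i)$. Combining this with (2) and averaging over $U$ proves (1).

**Step 3: all remaining facts.** We have
$$I(R;J)=\sum_iI(R_i;J,R_{<i})\le\sum_iI(R_i;J,Z_{<i})\le36\tau^2\sum_iI(Z_i;J,Z_{<i})=36\tau^2I(Z;J).$$
The equalities use the chain rule and independence. The first inequality holds because $R_{<i}$ is independent of $(R_i,J)$ given $Z_{<i}$. The second is (1) with $U=(J,Z_{<i})$.

Now $I(Z;J)\le\ln N$ and $I(R;J)=\mathbb E\,\mathrm{KL}(g_R\|g_{R'})$. The inequalities of Pinsker and Jensen give
$$\mathbb E\,\mathrm{TV}(g_R,g_{R'})\le\sqrt{18\tau^2\ln N}\le\varepsilon/2.$$
Averaging over $R'$ and adding Step 1 proves (a).

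**Optimality.** Fix $\theta\in[1/N,1/2]$ and put $n=\lfloor1/(2\theta)\rfloor$. Then $1/4<n\theta\le1/2$ and $n+1\le N$. Let $g$ be the $(n+1)$-way selector with all $\mu_i=\theta$, and take $\nu\in\Gamma^n$ with $\mathrm{TV}(g_\nu,g_\mu)\le\varepsilon$.

For $i\le n$, let $r_i$ and $r_i'$ be the probabilities that the output is at least $i$ under $\mu$ and $\nu$. Then $r_i\ge1/2$ and $|r_i-r_i'|\le\varepsilon$, so $r_i'\ge1/4$. Output $i$ has probabilities $r_i\theta$ and $r_i'\nu_i$, respectively. Therefore
$$\frac14\sum_i|\nu_i-\theta|\le\sum_i|r_i'\nu_i-r_i\theta|+\theta\sum_i|r_i-r_i'|\le\frac{5\varepsilon}2 .$$
It follows that some point of $\Gamma$ is within $40\varepsilon\theta$ of $\theta$.

Each point of $\Gamma$ serves a range of $\ln\theta$ of length at most $\ln\frac{1+40\varepsilon}{1-40\varepsilon}\le160\varepsilon$. The whole range has length $\ln(N/2)\ge\frac12\ln N$. This proves (b). ∎

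### A.3 The lower bound in Theorem 6, and Corollary 7

Let $\mathrm{Cov}(\delta)$ be the least number of TV balls of radius $\delta$, centred in $\Delta$, that cover $\Delta$. Theorem 9(a) gives, for $0<\varepsilon'\le1$,
$$F_\varepsilon(N)\,\log\big(32\ln N/\varepsilon'\big)\ge\log\mathrm{Cov}(\varepsilon+\varepsilon').\tag{3}$$
We use two standard estimates.

**Lemma 12.** (a) $\mathrm{Cov}(\delta)\ge(4\delta)^{-(N-1)}$. (b) If $s$ is a positive integer and $\delta\le1-2s/N$, then $\mathrm{Cov}(\delta)\ge\exp(2s^3/N^2)$.

*Proof.* (a) The ball around $q$ lies in $q+\delta(\Delta-\Delta)$. In dimension $d=N-1$, we have $\mathrm{vol}(\Delta-\Delta)=\binom{2d}d\mathrm{vol}(\Delta)\le4^d\,\mathrm{vol}(\Delta)$ (Rogers and Shephard, 1957). Compare volumes.

(b) Let $p_S$ be uniform on a uniformly random $s$-element set $S\subseteq[N]$. For fixed $q$,
$$1-\mathrm{TV}(p_S,q)=\frac1s\sum_{j\in S}\min(sq_j,1).$$
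This is an average of $s$ values in $[0,1]$, sampled without replacement, with mean at most $s/N$. By Hoeffding (1963), it reaches $2s/N$ with probability at most $\exp(-2s^3/N^2)$. So no ball contains more than this fraction of the $p_S$. ∎

Take $\varepsilon'=\varepsilon/2$ in (3). The logarithm on the left is at most $7(\log(1/\varepsilon)+\log\log N)$. There are three cases.

- If $\varepsilon\le1/36$, Lemma 12(a) bounds the right side below by $\frac N4\log(1/\varepsilon)$.
- If $1/36<\varepsilon\le1/2$ and $N\ge8$, Lemma 12(b) with $s=\lfloor N/8\rfloor$ bounds it below by $\Omega(N)=\Omega(N\log(1/\varepsilon))$.
- If $N<8$, then $\Phi<8$ and $F_\varepsilon(N)\ge1$.

In each case $F_\varepsilon(N)=\Omega(\Phi)$, and Lemma 11 gives the lower bound.

For Corollary 7, fix any $\varepsilon<1$. Apply (3) with $\varepsilon'=(1-\varepsilon)/2$, and Lemma 12(b) with $s=\lfloor(1-\varepsilon)N/4\rfloor$. This gives $F_\varepsilon(N)=\Omega_\varepsilon(N/\log\log N)$. With $o(N/\log\log N)$ facts, the worst-case error therefore eventually exceeds $\varepsilon$. ∎

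### A.4 Proof of Lemma 10

**The map.** Use a $(K+1)$-way selector $T$ and $4K$ *memory facts*, indexed by $\{\mathrm{left},\mathrm{right}\}\times\mathbb Z_{2K}$. For a set $S$ of memory facts, let $\phi(S)\in\mathbb Z_{2K}$ be the sum of their second indices. Let $X$ be the set of true memory facts. The map $h$ returns $(T,\phi(X))$ if $T\le K$ and $|X|=2T$. Otherwise it returns $\bot$.

**Writing the messages.** We build sets $\emptyset=S_0\subset\dots\subset S_K$ with $\phi(S_t)=u_t$, adding one left and one right fact at each step. At step $t$, there are $2K$ disjoint left–right pairs with sum $u_t-\phi(S_{t-1})$. At most $2(t-1)<2K$ of them meet $S_{t-1}$, so one is available. We give its two facts the *level* $\ell(i)=t$.

Put $\rho=\eta/5$. Give each fact $i\in S_K$ the odds $\mu_i/(1-\mu_i)=\rho^{2\ell(i)}$. Give the other memory facts probability zero.

**Reading a message.** Let $S\subseteq S_K$ have size $2t$. Since $|S\setminus S_t|=|S_t\setminus S|$,
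$$\frac{\Pr(X=S)}{\Pr(X=S_t)}=\prod_{i\in S\triangle S_t}\rho^{|2\ell(i)-2t-1|}.$$
The exponents are odd, and each occurs for at most four facts. Summing over $S$ gives
$$\frac{\Pr(|X|=2t)}{\Pr(X=S_t)}\le\prod_{i\in S_K}\big(1+\rho^{|2\ell(i)-2t-1|}\big)\le\exp\frac{4\rho}{1-\rho^2}\le e^\eta.$$
Hence $\Pr(\phi(X)=u_t\mid|X|=2t)\ge1-\eta$.

**Setting the selector.** We have $\Pr(X=\emptyset)\ge1-2\rho^2/(1-\rho^2)\ge1/2$. Therefore
$$\Pr(|X|=2t)\ge\Pr(X=S_t)\ge\tfrac12\rho^{2t(t+1)}\ge\rho^{5K^2}=a.$$
So the numbers $\lambda_t/\Pr(|X|=2t)$ sum to at most one. Use them as the probabilities of $T=t$ for $t\le K$. Both claims follow because $T$ and $X$ are independent. ∎

### A.5 The upper bound in Theorem 6

By Lemma 11 and the remark after it, it suffices to construct a map $g$ with $O(\Phi)$ facts such that every $p\in\Delta$ has a $\mu$ with $g_\mu\ge(1-\varepsilon)p$.

**Parameters.** Put $L=\log N$. If $1/\varepsilon>L^{1/10}$, or if $N$ is below an absolute constant, then $\Phi=\Omega(N)$ and a selector suffices. So assume that $1/\varepsilon\le L^{1/10}$ and that $N$ is large. Set
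$$\eta=\frac\varepsilon3,\qquad K=\lceil L^{1/3}\rceil,\qquad s=\Big\lfloor\frac{\log(2K)}{\log(9/\eta)}\Big\rfloor,\qquad a=(\eta/5)^{5K^2}.$$
For large $N$ we have $9/\eta\le2K$. Thus $1\le s\le K$ and $s=\Omega(\log L/\log(1/\varepsilon))$. Also $\log(K^2/(\eta a))=O(L^{2/3}\log L)$, so for large $N$,
$$sK/\sqrt N\le\eta a.\tag{4}$$

**A codebook.** Let $M$ be the power of two in $[s/\eta,2s/\eta)$. A *codeword* is a distribution on $[s]$ whose probabilities are multiples of $1/M$. The number of codewords is at most
$$\binom{M+s}s\le\big(e(2/\eta+1)\big)^s\le(9/\eta)^s\le2K.$$
Fix a surjection from $\mathbb Z_{2K}$ onto the codewords. Each codeword can be sampled with $\log M$ fair facts.

For every distribution $q$ on $[s]$, some codeword is at least $(1-\eta)q$ pointwise. Indeed, rounding each $(1-\eta)q_j$ up to a multiple of $1/M$ gives total mass at most $1-\eta+s/M\le1$. The remaining mass can go anywhere.

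**The program.** Let $B=\lceil N/(sK)\rceil$. Pad $[N]$ with dummy outcomes of target probability zero, and split it into groups $G_{b,t}$ of size $s$, for $b\in[B]$ and $t\in[K]$. The program contains:

- $B$ copies of the gadget of Lemma 10;
- $\log M$ fair facts;
- $\lfloor\sqrt N\rfloor$ registers of $\lceil L\rceil$ facts each, with a selector that chooses among them.

Suppose gadget $b$ is the first that is not silent, and it returns $(t,u)$. Then the program samples an element of $G_{b,t}$ from the codeword of $u$. If all gadgets are silent, the program returns the content of the selected register. Dummy and invalid outcomes are replaced by outcome $1$.

The number of facts is
$$5KB+\log M+O(\sqrt N L)=5N/s+O(\sqrt NL)=O(\Phi).$$

**The probabilities.** Given $p$, let $H=\{j:p_j>1/\sqrt N\}$, so that $|H|\le\lfloor\sqrt N\rfloor$. If $H\neq\emptyset$, store its elements in the registers using probabilities $0$ and $1$, and let the register selector follow $p(\cdot\mid H)$. Otherwise set these facts arbitrarily.

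Put $v_j=(1-\eta)p_j$ for $j\notin H$, and $v_j=0$ for $j\in H$. Define
$$w_b=1-\sum_{b'<b}\sum_tv(G_{b',t})\ge\eta,\qquad\lambda_{b,t}=v(G_{b,t})/w_b.$$
By (4), $\sum_t\lambda_{b,t}\le sK/(\eta\sqrt N)\le a$.

If $v(G_{b,t})>0$, choose a message $u_{b,t}$ whose codeword gives each $j\in G_{b,t}$ probability at least $(1-\eta)v_j/v(G_{b,t})$. Otherwise choose any message. Configure gadget $b$ by Lemma 10 with these messages and weights.

**The output law.** Gadget $b$ is silent with probability exactly $w_{b+1}/w_b$. By independence, all gadgets before $b$ are silent with probability $w_b$. So an outcome $j\in G_{b,t}\setminus H$ with $p_j>0$ is returned with probability at least
$$w_b\cdot(1-\eta)\lambda_{b,t}\cdot(1-\eta)\frac{v_j}{v(G_{b,t})}=(1-\eta)^3p_j\ge(1-\varepsilon)p_j.$$
All gadgets are silent with probability $w_{B+1}\ge p(H)$, so each $j\in H$ is returned with probability at least $p_j$. Hence $g_\mu\ge(1-\varepsilon)p$ pointwise, which implies $\mathrm{TV}(g_\mu,p)\le\varepsilon$. ∎
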